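# Optimal Learning of Influence Adoption, with and without a Time Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the problem of predicting, from a random sample of nodes, which nodes of a heterogeneous network have adopted a spreading influence. Conitzer, Panigrahi, and Zhang (2022) bound its sample complexity in terms of the number of nodes $n$, the maximum width $\rho$ of the network, and the VC dimensions $d_s$ and $d_g$ of the susceptibility and generator classes. We strengthen their bound by replacing $\rho$ with the width of the set that is actually infected and by removing the excess logarithmic factors. The result is optimal up to a constant factor, jointly in all parameters.

We also determine what can be learned in polynomial time with oracles for empirical risk minimization. For constant $d_s$ and $d_g\ge\ln n$, the generators contribute $\Theta(\min(\rho,\sqrt{nd_g\log(en/d_g)})/\varepsilon)$ samples at error rate $\varepsilon$. The upper bound comes from a new algorithm. The lower bound is unconditional, and it corrects the running time claimed in the earlier theorem.

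## 1 Introduction

When a disease or a computer virus has passed through a community, it is rarely possible to test every member. One tests a random sample and uses the contact network to infer the rest. The inference is complicated by differences between individuals: their features determine both who brings the contagion into the network and who can catch it, and neither rule is known in advance.

Conitzer, Panigrahi, and Zhang (2022), henceforth CPZ, formulated this as a PAC learning problem. Their main theorem (Theorem 7 of their paper) concerns *symptomatic spread*, in which only susceptible nodes transmit. It states that error rate $\varepsilon$ and failure probability $\delta$ can be achieved with
$$O\left(\frac{(d_s\log n+\min(\rho,d_g\log n))\log(1/\varepsilon)+\log(1/\delta)}{\varepsilon}\right)\tag{1}$$
samples. It also states that polynomial time suffices when $d_s$ is constant, given oracles for empirical risk minimization (ERM) over the two hypothesis classes.

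Three issues remain. First, $\rho$ is a maximum over all susceptibility hypotheses, so one hypothesis that fragments the network inflates the bound for every outbreak. Second, (1) is known to be tight only term by term, and only for constant $\varepsilon$. Third, the oracle fits the labels of *generators*, which the learner never observes, and it is not clear how efficiently such an oracle can be used. We therefore ask:

*Exactly how many samples are needed to learn influence adoption, and how many more does an efficient learner need?*

### 1.1 Our Contributions

Write $\ell_s=d_s\ln(en/d_s)$ and $\ell_g=d_g\ln(en/d_g)$.

**The width of the outbreak.** We measure complexity by the width $\omega$ of the infected set, which the learner does not need to know. It never exceeds $\rho$, and it can be $1$ when $\rho=n-1$. In an undirected network, it is at most the number of initially infected nodes.

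**Optimal sample complexity, with and without efficiency.** We give two algorithms for symptomatic spread (Theorem 8). Each uses $O((\kappa+\log(1/\delta))/\varepsilon)$ samples.

- The first has $\kappa=\ell_s+\min(\omega,\ell_g)$. This improves (1), and its worst case is optimal jointly in all parameters (Theorem 9).
- The second has $\kappa=\ell_s+\min(\omega,\sqrt{n\ell_g})$, and runs in polynomial time for constant $d_s$ and arbitrary $d_g$. Thus, for constant $d_s,\varepsilon,\delta$ and $d_g=o(n)$, a sublinear sample suffices for efficient learning on *every* network. For $d_g\ge\ln n$, its worst case is optimal among polynomial-time oracle algorithms (Corollary 11).

**The cost of oracle access.** Our lower bound (Theorem 10) also shows that the exponents in the running time of the first algorithm are optimal up to constant factors. It follows that the running-time claim of CPZ cannot hold for unbounded $d_g$. For $d_s=0$, $d_g=\lceil\ln n\rceil$ and constant $\varepsilon,\delta$, the bound (1) is $O(\log^2n)$, but polynomially many oracle calls require $\Omega(\sqrt n\log n)$ samples. The sample bound (1) itself is unaffected.

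**Asymptomatic spread.** In the second model of CPZ, their algorithm is polynomial when $d_s$ and $d_g$ are both constant. We remove the restriction on $d_s$. For the bound in terms of the width, we remove both restrictions (Theorem 13).

### 1.2 Further Related Work

**Influence propagation.** Width was identified as the measure of complexity for homogeneous networks by Conitzer, Panigrahi, and Zhang (2020). Work on learning the network or its influence function (Narasimhan, Parkes, and Singer 2015; Chistikov et al. 2026) addresses a different task. We know of no earlier improvement of (1).

**Learning theory.** The logarithmic savings alone can be obtained by combining the counting argument of CPZ with an optimal PAC learner (Hanneke 2016; Rawal and Zhivotovskiy 2026). That combination still pays for $\rho$, and it does not address running time. Our bound in terms of $\omega$ uses the closure algorithm (Helmbold, Sloan, and Warmuth 1990), which is known to avoid the factor $\log(1/\varepsilon)$ (Auer and Ortner 2007; Darnstädt 2015).

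**Multi-instance learning.** A node is infected when its "bag" of ancestors contains a generator. For problems of this kind, Sabato and Tishby (2012) give a VC bound logarithmic in the bag size, and an oracle-based boosting algorithm polynomial in the bag size. Our bags can have size $n$. We adapt their weak learner to small bags, and treat large bags by elimination, in the spirit of Valiant (1984).

**Oracle lower bounds.** Limits of ERM oracles are known for online learning (Hazan and Koren 2016; Attias, Hanneke, and Ramaswami 2025), robust learning (Montasser 2026), and multicalibration (Okoroafor 2026). Hiding the target from the oracle is a recurring idea in that work. Our way of doing so draws on random constructions for $\varepsilon$-net lower bounds (Komlós, Pach, and Woeginger 1992) and on the large-deviation analysis of random polytopes (Dyer, Füredi, and McDiarmid 1992).

## 2 Preliminaries

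### 2.1 Tools from Learning Theory

We identify concepts with sets and write $d(\mathcal H)$ for VC dimension. For a weight vector $w$, let $w(h)=\sum_{u\in h}w(u)$. Put $\ell(d)=d\ln(en/d)$ and $\ell(0)=0$. This function is increasing on $[0,n]$, and $\ell(n)=n$. Throughout, $0<\varepsilon,\delta<1/2$.

**Lemma 1 (Sauer–Shelah).** *A class of VC dimension at most $d\le n$ on $n$ points has at most $e^{\ell(d)}$ members.*

We use a standard consequence: the pairwise unions, or pairwise intersections, of members of $\mathcal F$ and $\mathcal F'$ form a class of VC dimension $O(d(\mathcal F)+d(\mathcal F'))$.

**Theorem 2 (Ehrenfeucht et al. 1989).** *For $\varepsilon\le1/8$ and $\delta\le1/100$, learning a class of VC dimension $d\ge2$ requires $\Omega((d+\ln(1/\delta))/\varepsilon)$ samples.*

A *weak learner* with base class $\mathcal B$ takes any distribution on the labeled sample and returns a member of $\mathcal B$ with error at most $1/4$ under that distribution.

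**Theorem 3 (Larsen and Ritzert 2022, Theorem 1).** *Given a weak learner with base class $\mathcal B$, one can learn the target with error rate $\varepsilon$ and failure probability $\delta$ from $O((d(\mathcal B)+\ln(1/\delta))/\varepsilon)$ samples. The algorithm runs in polynomial time if the weak learner does.*

Their algorithm applies the weak learner only to reweightings of the sample, which is why we may state the theorem in this form.

**Lemma 4 (Validation).** *Suppose a finite list $\mathcal C$ contains a hypothesis of error at most $\varepsilon/4$. On a fresh sample of size $m\ge12\ln(|\mathcal C|/\delta)/\varepsilon$, a member with the fewest mistakes has error at most $\varepsilon$ with probability at least $1-\delta$.*

This follows from Chernoff bounds at the threshold $\varepsilon m/2$ and a union bound.

### 2.2 Reachability and Width

Let $G=(V,E)$ be a directed network with $|V|=n$. For $S\subseteq V$, write $u\to_Sv$ if there is a path from $u$ to $v$, possibly of length zero, all of whose nodes lie in $S$. Define
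$$R_S(U)=\{v: u\to_Sv\text{ for some }u\in U\},\qquad A_S(v)=\{u:u\to_Sv\}.$$

**Definition 5 (Width).** The width $\rho(G[S])$ is the largest size of a subset of $S$ in which no node reaches another under $\to_S$.

A *chain* is a sequence of distinct nodes in which each node reaches all later ones. By Dilworth's theorem, applied to the strongly connected components, $S$ can be partitioned into $\rho(G[S])$ chains.

## 3 Learning under Symptomatic Spread

**The propagation model.** We use the model of CPZ. The network and the features of its nodes are known, so we regard the generator class $\mathcal H_g$ and the susceptibility class $\mathcal H_s$ as families of subsets of $V$. Their VC dimensions are at most $d_g,d_s\le n$, and we put $\ell_g=\ell(d_g)$ and $\ell_s=\ell(d_s)$. Unknown concepts $f_g\in\mathcal H_g$ and $f_s\in\mathcal H_s$ determine the adoption pattern $f_a=R_{f_s}(f_g)$. Let $\mathcal H_a$ be the class of all such patterns.

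**The learning problem.** The learner receives $m$ independent nodes from an unknown distribution $\mathcal D$, labeled by $f_a$. With probability at least $1-\delta$, it must output a set $h\subseteq V$ with $\mathcal D(h\triangle f_a)\le\varepsilon$.

As in CPZ, the two classes are accessed only through ERM oracles. We call such a learner an *oracle algorithm*. Submitting $|w(u)|$ copies of each node $u$, labeled by the sign of $w(u)$, produces a concept $h$ that maximizes $w(h)$. Our algorithms use integer weights of polynomial size, and our lower bound allows arbitrary real weights.

**Lemma 6 (CPZ, Lemma 18).** *A class $\mathcal H\subseteq2^V$ can be listed with $O(n|\mathcal H|)$ oracle calls, in time $|\mathcal H|\operatorname{poly}(n)$.*

**Definition 7 (Outbreak Width).** The outbreak width is $\omega=\rho(G[f_a])$. The maximum width of CPZ is $\rho=\max_{S\in\mathcal H_s}\rho(G[S])$.

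A path in $G[f_s]$ that starts in $f_a$ stays in $f_a$. Hence $\omega\le\rho(G[f_s])\le\rho$. The gap can be large. Take a star with $\mathcal H_g=2^V$, in which the leaves are susceptible and the center may or may not be. Then $\rho=n-1$, and (1) is linear in $n$. Yet $\omega\le1$ whenever the center is susceptible.

The following is our main result.

**Theorem 8.** *Under symptomatic spread, there are oracle algorithms that learn the adoption pattern with error rate $\varepsilon$ and failure probability $\delta$ within the following resources:*

*(a) time $e^{\ell_s+\ell_g}\operatorname{poly}(n,m)$, with*
$$m=O\left(\frac{\ell_s+\min(\omega,\ell_g)+\ln(1/\delta)}{\varepsilon}\right);$$

*(b) time $e^{\ell_s}\operatorname{poly}(n,m)$, with*
$$m=O\left(\frac{\ell_s+\min(\omega,\sqrt{n\ell_g})+\ln(1/\delta)}{\varepsilon}\right).$$

*Neither algorithm is told $\omega$. Each guarantee holds as soon as the sample reaches the stated size.*

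Full proofs appear in the appendices, and we outline the ideas here. We try every susceptibility hypothesis and choose among the outcomes on fresh data, at a cost of $\ell_s$. Under the correct hypothesis, propagating from the positive samples produces no false positives and misses only a prefix of each of $\omega$ chains. This gives the term $\omega$.

For (b), observe that a negative sample rules out all its ancestors as generators. Call a node *heavy* if more than $r$ of its ancestors have not been ruled out. We predict that all heavy nodes are infected. A sample that contradicts this prediction rules out more than $r$ nodes, so this can happen at most $n/r$ times. On the other nodes, one oracle call explains a $1/r$ fraction of the unexplained positive samples, so unions of $O(r)$ oracle answers give a weak learner. The total cost is $n/r+r\ell_g$, which is smallest at $r\approx\sqrt{n/\ell_g}$.

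Next we show that part (a) is optimal.

**Theorem 9.** *For all integers $0\le d_s,d_g\le n$ and $\rho\ge2$, there is an undirected instance on $n$ nodes, with VC dimensions at most $d_s,d_g$ and maximum width at most $\rho$, such that*
$$d(\mathcal H_a)=\Omega(\ell_s+\min(\rho,\ell_g)).$$

Suppose this quantity exceeds an absolute constant, $\varepsilon\le1/8$, and $\delta\le1/100$. Then Theorems 2, 8 and 9 show that the worst-case sample complexity is
$$\Theta\left(\frac{\ell_s+\min(\rho,\ell_g)+\ln(1/\delta)}{\varepsilon}\right).$$

The square root in part (b) is also necessary. The next theorem limits only the number of oracle calls, and allows unlimited computation between them.

**Theorem 10.** *There are absolute constants $C,c>0$ with the following property. Let $C\le d\le n$, $Q\ge1$ and $\varepsilon\le1/8$, and let $k$ be an integer with*
$$1\le k\le c\,(nQ)^{-C/d}\sqrt{n\ell(d)}.$$
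*Consider any randomized oracle algorithm that uses at most $Q$ calls and at most $k/(160\varepsilon)$ samples. In each of the following two families of undirected $n$-node instances, there is one on which its error exceeds $\varepsilon$ with probability greater than $1/3$:*

1. *instances with $d_s=0$, $d_g\le d$ and $\rho=k$;*
2. *instances with $d_g=0$, $d_s\le d$ and $\omega=1$.*

**Corollary 11.** *Let $\varepsilon\le1/8$ and $\delta\le1/100$.*

*(a) Suppose $d_s$ is constant, $d_g\ge\ln n$ and $\rho\ge2$, and suppose $1/\varepsilon$ and $\ln(1/\delta)$ are at most polynomial in $n$. The optimal worst-case sample complexity of polynomial-time oracle algorithms is*
$$\Theta\left(\frac{\ell_s+\min(\rho,\sqrt{n\ell_g})+\ln(1/\delta)}{\varepsilon}\right).$$
*The constant in the lower bound depends on the degree of the polynomial.*

*(b) Fix $\varepsilon$ and $\delta$, and let $d$ and $n/d$ be sufficiently large. An oracle algorithm with the sample complexity of Theorem 8(a) needs $(n/d)^{\Omega(d)}/n$ calls, both for $(d_s,d_g)=(0,d)$ and for $(d_s,d_g)=(d,0)$.*

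The conflict with the running time claimed by CPZ arises in steps 2(c) and 2(d) of their algorithm. These steps require the most upstream positive samples to be generators, although the true generator may be an unsampled ancestor. For example, take one edge $u\to v$, both nodes susceptible, $\mathcal H_g=\{\{u\}\}$, and a sample containing only $v$. Those steps reject the only hypothesis. Theorem 10 shows that no other oracle algorithm achieves the claim in full.

The proof of Theorem 10 rests on the following lemma. It provides a class of *decoys*, of small VC dimension, that the oracle can almost always return in place of the target. For disjoint sets $B_1,\dots,B_k$ and $T\subseteq[k]$, let $h_T$ contain one uniformly random element of each $B_j$ with $j\in T$, chosen independently.

**Lemma 12 (Decoys).** *There is an absolute integer constant $C_1$ with the following property. Let $D\ge24$ and $k,r\ge1$ be integers, let $b\ge1$, and put $q=bD$ and $s=\lceil k/D\rceil$. Suppose that*
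$$r\ge\frac{128e^bs}{\ln(es)}\qquad\text{and}\qquad kr\le e^q.$$
*Let $B$ be the union of disjoint sets $B_1,\dots,B_k$ of size $r$. Then there is $\mathcal H_0\subseteq2^B$ with $d(\mathcal H_0)<C_1D$ such that, for all $w\in\mathbb R^B$ and $T\subseteq[k]$,*
$$\Pr\Big[w(h_T)>\max_{h\in\mathcal H_0}w(h)\Big]\le e^{-q/2}.$$

## 4 Learning under Asymptomatic Spread

**The propagation model.** Here every exposed node transmits, but only susceptible nodes adopt. Thus $f_a=R_V(f_g)\cap f_s$. The relevant width is $\rho=\rho(G)$.

**The learning problem.** The samples, the oracles and the goal are as in Section 3. The algorithm of CPZ for this model enumerates both classes. We show that $\mathcal H_s$ never needs to be enumerated.

**Theorem 13.** *Under asymptomatic spread, there are oracle algorithms that learn the adoption pattern from $m=O((\kappa+\ln(1/\delta))/\varepsilon)$ samples, with*

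*(a) $\kappa=d_s+\rho$, in time $\operatorname{poly}(n,m)$ for all $d_s$ and $d_g$;*

*(b) $\kappa=d_s+\min(\rho,\ell_g)$, in time $e^{\ell_g}\operatorname{poly}(n,m)$ for all $d_s$.*

The reason is that every node downstream of a positive sample is known to be exposed. Its label therefore reveals its susceptibility and can be passed directly to the oracle.

## 5 Conclusion

We have determined the worst-case sample complexity of learning under symptomatic spread up to a constant factor, using a learner that adapts to the width of the outbreak. We have done the same for polynomial-time oracle algorithms when $d_s$ is constant and $d_g\ge\ln n$. For smaller unbounded $d_g$, our polynomial-time bounds can differ by a factor $n^{O(1/d_g)}$, and closing this gap is open. Our computational lower bounds concern oracle access, so particular classes may admit better algorithms. It would also be interesting to obtain equally sharp results for random networks.

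## A Proof Sketches of the Lower Bounds

Theorem 9 uses variants of the gadgets of CPZ and of Sabato and Tishby (2012). A gadget on about $n/d$ nodes encodes $\Omega(\log(en/d))$ free labels in one unit of VC dimension, and we take $d$ gadgets.

For Theorem 10, take $k$ disjoint cliques of size $r$. The true generator set has one random node in each of a random set of cliques. Unless the oracle reveals this set, the learner must sample a constant fraction of the cliques. The oracle only maximizes linear functions, and a linear function has difficulty favoring one unknown node in each of many cliques over many nodes in a few cliques. Each decoy therefore occupies only about $k/r$ cliques. We can supply enough such decoys with VC dimension $O(d)$ when $k/r\approx\ell(d)$. Together with $kr\approx n$, this gives $k\approx\sqrt{n\ell(d)}$.

## B Omitted Proofs from Section 3

### B.1 The Upper Bounds

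In this subsection, the sample is split into two or three independent batches, and $m$ denotes the size of one batch.

**Lemma 14.** *Let $P$ be the set of positive nodes in a batch. Then $R_{f_s}(P)\subseteq f_a$, and for every $\eta>0$,*
$$\Pr[\mathcal D(f_a\setminus R_{f_s}(P))\ge\eta]\le4^\omega e^{-\eta m/2}.$$

*Proof.* The inclusion holds because $f_a$ is closed under $\to_{f_s}$. The case $\omega=0$ is trivial. Otherwise, partition $f_a$ into $\omega$ chains. Let $p_i$ be the mass of the longest prefix of chain $i$ that contains no sampled node. Every missed node lies in one of these prefixes.

If $\sum_ip_i\ge\eta$, then $\sum_i\lfloor2\omega p_i/\eta\rfloor\ge\omega$. So there are nonnegative integers $a_i\le2\omega p_i/\eta$ with sum $\omega$. The batch then avoids, in each chain $i$, the shortest prefix of mass at least $a_i\eta/(2\omega)$. The union of these prefixes depends only on the vector $a$ and has mass at least $\eta/2$. It is avoided with probability at most $e^{-\eta m/2}$, and there are at most $\binom{2\omega-1}{\omega}\le4^\omega$ vectors $a$. □

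*Proof of Theorem 8(a).* List both classes using Lemma 6. Let $P$ be the set of positive nodes in the first batch. Form a list of candidates consisting of

- the set $R_S(P)$ for each $S\in\mathcal H_s$, and
- one member $h_0\in\mathcal H_a$ consistent with the first batch, found by trying all pairs of concepts.

Output the candidate with the fewest mistakes on the second batch. The running time follows from Lemma 1.

By Lemma 14, $R_{f_s}(P)$ has error above $\varepsilon/4$ with probability at most $4^\omega e^{-\varepsilon m/8}$. By a union bound over $\mathcal H_a$, the candidate $h_0$ has error above $\varepsilon/4$ with probability at most $e^{\ell_s+\ell_g-\varepsilon m/4}$. For the stated $m$, one of these two bounds is at most $\delta/2$. There are at most $e^{\ell_s}+1$ candidates, so Lemma 4 completes the proof. □

*Proof of Theorem 8(b).* If $d_g=0$, use part (a). Otherwise let $r=\lceil\sqrt{n/\ell_g}\rceil$. Since $\ell_g\le n$, both $n/r$ and $r\ell_g$ are at most $2\sqrt{n\ell_g}$. For each $S\in\mathcal H_s$, the algorithm does the following.

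1. Add $R_S(P)$ to the list of candidates, as in part (a).
2. Let $K$ be the union of $A_S(v)$ over the negative nodes $v$ of the first batch. Put $L(v)=A_S(v)\setminus K$ and $M=\{v:|L(v)|>r\}$.
3. In the second batch, relabel all nodes of $M$ as positive, so that its labels follow $f'=f_a\cup M$. Apply Theorem 3 with the weak learner described below, and add the result to the list. Abandon this step if the weak learner ever returns a set of weighted error above $1/4$.

It then outputs the candidate with the fewest mistakes on the third batch. We analyze steps 2 and 3 for $S=f_s$.

**Heavy nodes.** Let $\eta=\varepsilon/8$. We claim that
$$\Pr[\mathcal D(M\setminus f_a)>\eta]\le2^{n/r}e^{-\eta m/2}.\tag{2}$$
Let $K_i$ and $M_i$ be the sets computed from the first $i$ samples. The sets $M_i$ decrease with $i$. Let $\xi_i=1$ if the $i$th sample lies in $M_{i-1}\setminus f_a$ or if $\mathcal D(M_{i-1}\setminus f_a)\le\eta$, and let $\xi_i=0$ otherwise. Given the earlier samples, $\xi_i=1$ with probability at least $\eta$. Therefore $\mathbb E[2^{-\sum_i\xi_i}]\le(1-\eta/2)^m$.

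If $\mathcal D(M\setminus f_a)>\eta$, then every step with $\xi_i=1$ draws a negative node of $M_{i-1}$, and so adds more than $r$ nodes to $K_{i-1}$. In that case $\sum_i\xi_i\le n/r$. Markov's inequality gives (2).

**The weak learner.** Fix the first batch. Let $\pi$ be a distribution on the second batch, viewed as a distribution on $V$. Put $\hat\pi(v)=\lceil n\pi(v)\rceil$, so that $\hat\pi(V)\le2n$. Let $N$ be the union of $A_S(v)$ over the nodes $v\notin f'$ in the support of $\pi$. Ancestors of negative nodes are not generators, so $f_g$ is disjoint from both $K$ and $N$.

Start with $U=\emptyset$ and repeat the following $3r$ times. Let $W$ be the set of nodes of $f'$ in the support of $\pi$ that are not in $M\cup R_S(U)$. Call the oracle for $\mathcal H_g$ with
$$w(u)=\begin{cases}-3n^2,&u\in N,\\ \hat\pi(\{v\in W:u\in L(v)\}),&u\notin N,\end{cases}$$
and replace $U$ by $U\cup g$, where $g$ is the answer. At the end, return $M\cup R_S(U)$.

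Every $v\in W$ belongs to $f_a$, so $L(v)$ meets $f_g$. Hence $w(g)\ge w(f_g)\ge\hat\pi(W)\ge0$. The positive weights sum to at most $2n^2$, so $g$ avoids $N$. Since $|L(v)|\le r$ for $v\in W$,
$$\hat\pi(W)\le w(g)=\sum_{v\in W}\hat\pi(v)\,|L(v)\cap g|\le r\,\hat\pi(W\cap R_S(g)).$$
Each round therefore multiplies $\hat\pi(W)$ by at most $1-1/r$. The returned set has no false positives on the support of $\pi$, because $U$ avoids $N$. Its false negatives have $\pi$-mass at most $2(1-1/r)^{3r}\le2e^{-3}<1/4$.

**Combining the bounds.** The weak learner returns sets of the form $M\cup R_S(g_1\cup\dots\cup g_{3r})$. Given the first batch, this is a fixed class with at most $e^{3r\ell_g}$ members, so its VC dimension is $O(\sqrt{n\ell_g})$. By (2) and Theorem 3, batches of size $O((\sqrt{n\ell_g}+\ln(1/\delta))/\varepsilon)$ ensure the following with probability at least $1-\delta/2$: the set $f'$ is within $\varepsilon/8$ of $f_a$, and the result of step 3 is within $\varepsilon/8$ of $f'$.

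If $\omega\le\sqrt{n\ell_g}$, we apply Lemma 14 to step 1 instead. In both cases, with probability at least $1-\delta/2$, one of at most $2e^{\ell_s}$ candidates has error at most $\varepsilon/4$, and Lemma 4 applies. Each $S$ takes polynomial time. □

### B.2 The Statistical Lower Bound

*Proof of Theorem 9.* A sum of two terms is at most twice the larger one, so it suffices to treat the terms separately. A term equal to zero needs no construction. All nodes have distinct features, and we pad to $n$ nodes with isolated nodes that are never susceptible.

**The term $\ell_s$.** Write $d=d_s$. If $n<8d$, take a clique, let $\mathcal H_g=\{V\}$, and let $\mathcal H_s$ consist of the sets of size at most $d$. Then $d(\mathcal H_a)=d=\Omega(\ell(d))$, and the maximum width is $1$.

Otherwise let $k=\lfloor\log_2(n/d)\rfloor-2\ge1$. Create two hubs $a,a'$ and nodes $v_{ij}$ for $i\in[d]$ and $j\in[k]$. These nodes are always susceptible, and $\mathcal H_g=\{\{a\}\}$. For each $i$ and each $I\subseteq[k]$, create a pair of connectors. One is adjacent to $a$ and to all $v_{ij}$ with $j\in I$. The other is adjacent to $a'$ and to all $v_{ij}$ with $j\notin I$. The number of nodes is $2+dk+d2^{k+1}\le d2^{k+2}\le n$.

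A susceptibility hypothesis selects one pair for each $i$. Two connectors with the same $i$ are either always selected together or never both selected, so $d(\mathcal H_s)\le d$. Every susceptible subnetwork has two components. The $dk=\Omega(\ell(d))$ nodes $v_{ij}$ are shattered by $\mathcal H_a$.

**The term $\min(\rho,\ell_g)$.** Write $d=d_g$ and $k=1+\lfloor\log_4(n/d)\rfloor$. For $i\in[d]$ and $j\in[k]$, create a clique on the nodes $(i,j,I)$ with $j\in I\subseteq[k]$. This uses $dk2^{k-1}\le d4^{k-1}\le n$ nodes, all always susceptible.

A generator hypothesis selects a set $I_i\subseteq[k]$ for each $i$, and consists of all nodes $(i,j,I_i)$. As before, $d(\mathcal H_g)\le d$. Every union of cliques is an adoption pattern. Delete cliques until $\min(\rho,dk)$ remain. One node from each remaining clique gives a shattered set of size $\Omega(\min(\rho,\ell_g))$. □

### B.3 The Decoys

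A *threshold family* on a finite ground set is a family of the form $\{Y:z(Y)>\theta\}$ or $\{Y:z(Y)\ge\theta\}$, where $z$ is a real weight vector.

**Lemma 15.** *Let $\lambda$ be a distribution on the subsets of a $p$-element set, and let $N\ge4p^2/\gamma$. With probability at least $1-1/e$, a list of $N$ independent draws from $\lambda$ meets every threshold family of measure at least $\gamma$.*

*Proof.* Halfspaces in $\mathbb R^p$ have VC dimension $p+1$, so there are at most $(2^p+1)^{p+1}\le e^{3p^2}$ threshold families. Each one of measure at least $\gamma$ is missed with probability at most $e^{-4p^2}$. □

The next lemma selects the cliques that a decoy occupies. Write $y_j^+=\max(y_j,0)$.

**Lemma 16.** *For every integer $s\ge1$ there is a family $\mathcal J_s\subseteq2^{[s]}$ of VC dimension $O(1)$ such that, for all $y\in\mathbb R^s$,*
$$\max_{J\in\mathcal J_s}y(J)\ge\frac{\ln(es)}{4s}\sum_jy_j^+.$$

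*Proof.* For $s$ below a sufficiently large absolute constant, take all subsets. Otherwise put $\alpha=(\ln s)/s$, and let $J$ contain each element independently with probability $\alpha$.

Suppose $I=\{j:y_j>0\}$ is nonempty. Then $\Pr[J\subseteq I]\ge(1-\alpha)^s\ge s^{-2}$. The variable $y(J\cap I)$ is independent of this event, lies in $[0,y(I)]$, and has mean $\alpha y(I)$. It is therefore at least $\alpha y(I)/2$ with probability at least $\alpha/2\ge1/s$. So the threshold family $\{J:y(J)\ge\alpha y(I)/2\}$ has measure at least $s^{-3}$.

Draw $4s^5$ independent copies of $J$. By Lemma 15, they meet all these families with probability at least $1-1/e$. The probability that some two copies share $11$ elements is at most $16s^{10}(s\alpha^2)^{11}=o(1)$. Fix an outcome that meets all the families and has no such pair, and add $\emptyset$ to handle $I=\emptyset$. Shattering $12$ elements would require two members that share $11$ elements, so the VC dimension is at most $11$. Finally, $\alpha/2\ge\ln(es)/(4s)$. □

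The next lemma selects the nodes inside those cliques.

**Lemma 17.** *Let $D\ge24$ be an integer, let $b\ge1$ and $q=bD$, and let $B$ be a set of size $p$ with $8\le p\le e^q$. There is a family $\mathcal Y\subseteq2^B$, containing $\emptyset$ and of VC dimension less than $46D$, with the following property. If $z\in\mathbb R^B$ satisfies*
$$\max_uz(u)\le b\qquad\text{and}\qquad\sum_u(e^{z(u)}-1)\ge16e^bq,$$
*then $z(Y)>q$ for some $Y\in\mathcal Y$.*

*Proof.* Let $\lambda_\eta$ be the distribution that includes each element independently with probability $\eta$. Let $\lambda$ be the uniform mixture of the $\lambda_\eta$ over the integer powers of two $\eta\in[e^{-b}/p,\,e^{-b}/4]$. There are between $1$ and $e^q$ such values.

Fix $z$ as in the statement, and let $\mathcal F=\{Y:z(Y)>q\}$. We first show that $\lambda(\mathcal F)\ge e^{-18q}$. Put
$$\psi(t)=te^t-e^t+1\ge0,\qquad\Lambda=\sum_uz(u)e^{z(u)}=\sum_u\psi(z(u))+\sum_u(e^{z(u)}-1).$$
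Then $\sum_u\psi(z(u))\le\Lambda$ and $16e^bq\le\Lambda\le pbe^b$. Choose a power of two $\eta$ with $2q\le\eta\Lambda<4q$. The bounds on $\Lambda$ place $\eta$ in the range above.

Let $\nu$ include each element $u$ independently with probability $\eta e^{z(u)}\le1/4$. Under $\nu$, the mean of $z(Y)$ is $\eta\Lambda\ge2q$. For $t\le b$ we have
$$t^2e^t\le(b+2)\psi(t),$$
because the right side minus the left side vanishes at $0$ and has derivative $(b-t)te^t$. The variance of $z(Y)$ is therefore at most
$$\eta\sum_uz(u)^2e^{z(u)}\le3b\,\eta\Lambda\le12bq\le q^2/2.$$
By Chebyshev's inequality, $\nu(\mathcal F)\ge1/2$.

For $\pi,\eta\in(0,1/2]$, the relative entropy between Bernoulli distributions satisfies
$$\operatorname{kl}(\pi\|\eta)\le2\big(\pi\ln(\pi/\eta)-\pi+\eta\big).$$
Indeed, both sides and their first derivatives in $\pi$ vanish at $\pi=\eta$, and the second derivatives satisfy $1/(\pi(1-\pi))\le2/\pi$. Summing over the elements gives
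$$\operatorname{KL}(\nu\|\lambda_\eta)\le2\eta\sum_u\psi(z(u))\le8q.$$
By the data processing inequality, $8q\ge\nu(\mathcal F)\ln(1/\lambda_\eta(\mathcal F))-\ln2$. Hence $\lambda_\eta(\mathcal F)\ge e^{-16q}/4\ge e^{-17q}$, and so $\lambda(\mathcal F)\ge e^{-18q}$.

Now draw $N=\lceil e^{21q}\rceil$ independent sets from $\lambda$. Since $N\ge4p^2e^{18q}$, Lemma 15 shows that they meet every such $\mathcal F$ with probability at least $1-1/e$.

To bound the VC dimension, let $t=23D$. A draw contains a fixed $t$-element set with probability at most $e^{-bt}=e^{-23q}$. Since $N\le e^{22q}$, the probability that some $t$-element set lies in $t+1$ draws is at most
$$p^t(Ne^{-23q})^{t+1}\le e^{qt}e^{-q(t+1)}=e^{-q}.$$
Fix an outcome that meets every $\mathcal F$ and has no such set, and add $\emptyset$. If $2t$ elements were shattered, any $t$ of them would lie in $2^t\ge t+1$ members. So the VC dimension is less than $2t=46D$. □

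*Proof of Lemma 12.* Split $[Ds]$ into $D$ blocks of size $s$. Take all unions of one member of $\mathcal J_s$ from each block, and restrict them to $[k]$. The resulting family $\mathcal J$ has VC dimension $O(D)$. Extending vectors by zeros and applying Lemma 16 in each block gives
$$\max_{J\in\mathcal J}y(J)\ge\frac{\ln(es)}{4s}\sum_jy_j^+\ge\frac{32e^b}{r}\sum_jy_j^+\qquad\text{for all }y\in\mathbb R^k.\tag{3}$$

Since $s\ge\ln(es)$, we have $8\le|B|\le e^q$. Take $\mathcal Y$ from Lemma 17, write $B_J=\bigcup_{j\in J}B_j$, and define
$$\mathcal H_0=\{(Y\cap B_J)\cup X:\ Y\in\mathcal Y,\ J\in\mathcal J,\ X\subseteq B,\ |X|\le D\}.$$
This class is obtained by one intersection and one union from three classes of VC dimension $O(D)$. So $d(\mathcal H_0)<C_1D$ for an absolute constant $C_1$.

Fix $w$ and $T$. If $w$ has at most $D$ positive coordinates, they form a member of $\mathcal H_0$ that maximizes $w$ over all sets, and we are done. Otherwise, let $X$ consist of the $D$ largest coordinates, and let $\tau>0$ be the least weight in $X$. Define
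$$w'=\min(w,\tau),\qquad\Delta=w(X)-D\tau,\qquad\theta=\max\Big(D\tau,\ \max_{Y\in\mathcal Y,\,J\in\mathcal J}w'(Y\cap B_J)\Big).$$
The vector $w-w'$ is nonnegative, is supported on $X$, and has sum $\Delta$. Also, $w'$ is positive on $X$. It follows that
$$w(h_T)\le\Delta+w'(h_T),\qquad w\big((Y\cap B_J)\cup X\big)\ge\Delta+w'(Y\cap B_J).$$
Since $X\in\mathcal H_0$ and $w(X)=\Delta+D\tau$, we obtain $\max_{h\in\mathcal H_0}w(h)\ge\Delta+\theta$.

Put $z=qw'/\theta$. It now suffices to show that $\Pr[z(h_T)>q]\le e^{-q/2}$. By the definition of $\theta$,
$$\max_uz(u)\le b,\qquad z(Y\cap B_J)\le q\quad\text{for all }Y\in\mathcal Y,\ J\in\mathcal J.\tag{4}$$

Let $y_j=\frac1r\sum_{u\in B_j}(e^{z(u)}-1)$. If $\sum_jy_j^+>q/2$, then (3) gives $J\in\mathcal J$ with
$$\sum_{u\in B_J}(e^{z(u)}-1)=r\,y(J)\ge16e^bq.$$
Applying Lemma 17 to the vector that equals $z$ on $B_J$ and $0$ elsewhere gives $Y\in\mathcal Y$ with $z(Y\cap B_J)>q$. This contradicts (4).

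Thus $\sum_jy_j^+\le q/2$, and Markov's inequality gives
$$\Pr[z(h_T)>q]\le e^{-q}\,\mathbb E[e^{z(h_T)}]=e^{-q}\prod_{j\in T}(1+y_j)\le e^{-q/2}.\qquad\square$$

### B.4 The Oracle Lower Bound

*Proof of Theorem 10.* Let $C=24C_1$ and $c=1/(4128eC_1)$. We first find $r$, disjoint sets $B_1,\dots,B_k$ of size $r$ with union $B$, and a class $\mathcal H_0\subseteq2^B$ with three properties:

- (i) $kr\le n/4$.
- (ii) $d(\mathcal H_0\cup\{h\})\le d$ for every $h\subseteq B$.
- (iii) $\Pr[w(h_T)>\max_{h\in\mathcal H_0}w(h)]\le e^{-12}/Q$ for all $w$ and $T$.

**Choosing the parameters.** If $k\le d$, take $r=1$ and $\mathcal H_0=2^B$. Then (ii) and (iii) are immediate, and (i) holds because $k\le cn$.

If $k>d$, set
$$D=\lfloor d/C_1\rfloor,\qquad b=1+\frac{2\ln(nQ)}{D},\qquad s=\lceil k/D\rceil,\qquad r=\left\lceil\frac{128e^bs}{\ln(es)}\right\rceil.$$
Then $D\ge24$ and $D\ge d/(2C_1)$, so $e^b\le e(nQ)^{C/d}$. Put $\zeta=\sqrt{(n/d)\ln(en/d)}$. The hypothesis on $k$ reads $k\le c(nQ)^{-C/d}d\zeta$. In particular, $1<k/d\le\zeta$ and $k/d\le s\le4C_1k/d$. Since $t/\ln(et)$ is nondecreasing for $t\ge1$,
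$$\frac{s}{\ln(es)}\le\frac{4C_1\zeta}{\ln(e\zeta)}\le\frac{8C_1\zeta}{\ln(en/d)}.$$
Using $r\le129e^bs/\ln(es)$, we obtain
$$kr\le1032eC_1c\,\frac{d\zeta^2}{\ln(en/d)}=\frac n4,$$
which is (i).

Moreover, $q=bD=D+2\ln(nQ)$, so $kr\le e^q$ and $e^{-q/2}\le e^{-12}/Q$. Lemma 12 now supplies a class $\mathcal H_0$ satisfying (iii). Adding one set raises the VC dimension by at most one, which gives (ii).

**The instances.** Choose $T\subseteq[k]$ uniformly at random, and then draw $h_T$. The feature space is the set of nodes.

1. For the first family, make each $B_j$ a clique and fix a node $v_j\in B_j$. Let $\mathcal H_s=\{B\}$, $\mathcal H_g=\mathcal H_0\cup\{h_T\}$ and $f_g=h_T$. Then $\rho=k$.
2. For the second family, add nodes $a,v_1,\dots,v_k$, and join every node of $B_j$ to $a$ and to $v_j$. Let $\mathcal H_g=\{\{a\}\}$. Let $\mathcal H_s$ consist of the sets $h\cup\{a,v_1,\dots,v_k\}$ for $h\in\mathcal H_0\cup\{h_T\}$, and let $f_s$ be the one with $h=h_T$. The infected set is connected, so $\omega=1$.

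In both cases, $v_j$ is infected exactly when $j\in T$. By (i), fewer than $n$ nodes have been used. Pad with isolated nodes that are never susceptible. Let $\mathcal D$ put mass $8\varepsilon/k$ on each $v_j$ and the remaining mass on a padding node.

On a query $w$, the oracle for the nontrivial class uses the first maximizer in a fixed ordering of $\mathcal H_0$, unless $h_T$ is strictly better, in which case it uses $h_T$. Nodes outside $B$ contribute the same weight to every concept, so this is a valid ERM oracle.

**The oracle hides the target.** Compare the real run with a reference run that has the same sample and random bits, but whose oracle always uses the first maximizer in $\mathcal H_0$. If the reference run does not halt within $Q$ calls, truncate it and define its output to be $\emptyset$.

Condition on $T$, the sample and the random bits. The reference queries are then fixed, while the nodes of $h_T$ are still independent and uniform. By (iii) and a union bound, the two runs coincide except with probability at most $e^{-12}$.

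**The sample is too small.** The expected number of samples in $\{v_1,\dots,v_k\}$ is at most $k/20$. So with probability at least $9/10$, at least $k/2$ of these nodes are unsampled. The reference output is a function of the labeled sample and the random bits. Given these, the labels of the unsampled $v_j$ are independent fair bits, so the output is wrong on at least half of them with probability at least $1/2$. Its error is then at least $(k/4)(8\varepsilon/k)=2\varepsilon$.

The real run therefore has error above $\varepsilon$ with probability at least $9/20-e^{-12}>1/3$. By averaging, the same holds for some fixed $T$ and $h_T$. □

*Proof of Corollary 11.* (a) The upper bound is Theorem 8(b). For the lower bound, suppose $Q\le n^a$. Since $d_g\ge\ln n$, we have $(nQ)^{-C/d_g}\ge e^{-C(a+1)}$. For large $n$, apply Theorem 10 to the first family with $d=d_g$ and
$$k=\min\Big(\rho,\ \big\lfloor ce^{-C(a+1)}\sqrt{n\ell_g}\big\rfloor\Big).$$
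This gives the middle term. The term $\ell_s/\varepsilon$ follows from Theorems 2 and 9. The term $\ln(1/\delta)/\varepsilon$ follows from Theorem 2, applied to two isolated susceptible nodes with unrestricted generators.

(b) On both families in Theorem 10, the algorithm uses at most $K\ell(d)/\varepsilon$ samples, for some constant $K$. So $k=\lceil160K\ell(d)\rceil$ must violate the upper bound on $k$ in that theorem. This gives $(nQ)^{C/d}=\Omega(\sqrt{n/\ell(d)})$, which exceeds $(n/d)^{1/4}$ once $n/d$ is large enough. Hence $Q\ge(n/d)^{d/(4C)}/n$. □

## C Omitted Proofs from Section 4

*Proof of Theorem 13.* Let $\mathcal F$ be the family of sets closed under reachability in $G$. If $u$ reaches $v$, no member of $\mathcal F$ contains $u$ without $v$. Hence $d(\mathcal F)\le\rho$, as observed by Conitzer, Panigrahi, and Zhang (2020).

In each part, we show how to find a hypothesis consistent with any labeled sample, within a class of VC dimension $O(\kappa)$. Such a procedure is a weak learner, so Theorem 3 then gives the result.

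(a) Let $P$ be the set of positive samples, and let $F=R_V(P)$. Since $F\subseteq R_V(f_g)$, the concepts $f_a$ and $f_s$ agree on $F$. One oracle call therefore finds $h\in\mathcal H_s$ consistent with the samples in $F$. All other samples are negative, so $F\cap h$ is consistent with the whole sample. It is an intersection of a member of $\mathcal F$ with a member of $\mathcal H_s$, and such intersections form a class of VC dimension $O(\rho+d_s)$.

(b) Using Lemma 6, list $\mathcal F'=\{R_V(g):g\in\mathcal H_g\}$. For each $F\in\mathcal F'$, call the oracle for $\mathcal H_s$ on the samples in $F$ to obtain $h$, and return $F\cap h$ if it is consistent with the whole sample. This succeeds for $F=R_V(f_g)$, if not earlier. Since $\mathcal F'\subseteq\mathcal F$ and $|\mathcal F'|\le e^{\ell_g}$, we have $d(\mathcal F')=O(\min(\rho,\ell_g))$. The possible outputs therefore form a class of VC dimension $O(d_s+\min(\rho,\ell_g))$, and the running time is $e^{\ell_g}\operatorname{poly}(n,m)$. □
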